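\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\floatname{algorithm}{Method}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\Ran}{\mathcal{R}}
\newcommand{\Nul}{\mathcal{N}}

\title{On a simpler convergence proof for the maximum residual\\
block Kaczmarz method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For consistent linear systems, Sun and Qin proved that the maximum residual
block Kaczmarz method converges linearly to the least-norm solution. We obtain
their bound, with the same constants, from one orthogonal decomposition and one
line of inequalities. The selected block annihilates the new error, so it maps
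the old error and the step to the same vector. This makes the usual analysis of
the singular values of the block pseudoinverse unnecessary. An example attains
the bound at every iteration. The argument also applies to the average block
variant. We show that the bound stated by Sun and Qin for that variant is false
in general, prove a valid replacement, and recover their bound for the
unrelaxed method under a mild condition.
\end{abstract}

\section{Introduction}\label{sec:1}

Consider a consistent system of linear equations
\begin{equation}\label{eq:system}
 Ax=b,\qquad 0\ne A\in\mathbb{R}^{m\times n},\quad b\in\mathbb{R}^m .
\end{equation}
The Kaczmarz method \cite{Kaczmarz} visits the equations cyclically and moves
the iterate to the nearest point that satisfies the current one. Strohmer and
Vershynin \cite{SV} showed that a suitable random order gives a linear rate in
expectation.

Greedy selection of the equation goes back at least to Agmon \cite{Agmon}.
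Griebel and Oswald \cite{GO} proved linear rates for greedy subspace
correction, and Nutini et al.\ \cite{Nutini} studied the maximum residual and
maximum distance rules for single rows. The equation just used has zero
residual, and this improves the rate after the first step. That observation
appears in \cite{Nutini}, in the work of Bai and Wu \cite{BW}, and, for
sketch-and-project methods, in that of Gower et al.\ \cite{GMMN}.

Block methods, studied by Elfving \cite{Elfving}, enforce several equations at
once. Needell and Tropp \cite{NT} bounded the rate of a randomized block method
in terms of a row paving. Their proof estimates the progress made with a block
$B$ through the singular values of its pseudoinverse $B^\dagger$. Zhang and Li
\cite{ZL} did the same for greedily chosen blocks. Necoara \cite{Necoara}
analyzed averaged updates with adaptive step sizes. Sun and Qin \cite{SQ} then
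combined a fixed partition with the largest residual rule. They called the
resulting schemes the maximum residual block Kaczmarz (MRBK) method and the
maximum residual average block Kaczmarz (MRABK) method. Their main result
\cite[Theorem~2.1]{SQ} is the convergence bound for MRBK. Its proof, the only
one we know of, joins the Needell--Tropp estimate to a separate calculation
showing that the last block residual vanishes.

In this paper we show that the vanishing of this residual can do both jobs, so
that the pseudoinverse estimate drops out. The surrounding pattern, which
compares the error with the step and then applies Pythagoras' theorem, is
classical for projection methods \cite{Agmon,BB}, and we do not claim it as
new. What we offer is a shorter route to the exact constants of \cite{SQ},
which also leads to a corrected theorem for MRABK.

Section~\ref{sec:2} contains the whole proof of the main theorem and a
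comparison with earlier arguments. Section~\ref{sec:3} treats MRABK.
Section~\ref{sec:4} gives exactly solvable examples, and Section~\ref{sec:5}
concludes.

\medskip\noindent
\textbf{Notation and basic facts:} We write $\|\cdot\|$ for the Euclidean norm,
and $\Ran(B)$ and $\Nul(B)$ for the range and null space of a matrix $B$.
Recall that $B^\dagger B$ is the orthogonal projector onto
$\Ran(B^T)=\Nul(B)^\perp$. Let $\sigma$ be the smallest nonzero singular value
of $A$. The eigenvectors of $A^TA$ with nonzero eigenvalues span $\Ran(A^T)$,
so
\begin{equation}\label{eq:sigma}
 \sigma^2\|v\|^2\le\|Av\|^2\qquad\text{for all }v\in\Ran(A^T).
\end{equation}
A partition $\{\mathcal V_1,\dots,\mathcal V_t\}$ of $\{1,\dots,m\}$ is fixed
throughout, and $A_i$, $b_i$ consist of the rows of $A$, $b$ indexed by
$\mathcal V_i$. The least-norm solution $x_\star=A^\dagger b$ lies in
$\Ran(A^T)$. The error of an iterate $x_k$ is $e_k=x_k-x_\star$, so its $i$th
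block residual is $b_i-A_ix_k=-A_ie_k$. Neither $A$ nor its blocks need have
full rank.

\section{Maximum residual block Kaczmarz method}\label{sec:2}

Method~\ref{alg:1} recalls the iteration. Ties may be broken in any way.

\begin{algorithm}[ht]
\caption{The MRBK method of \cite{SQ}}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $A$, $b$, the partition, and $x_0$
\FOR{$k=0,1,2,\dots$}
\STATE Choose an index $i_k$ that maximizes $\|b_i-A_ix_k\|$ over $1\le i\le t$
\STATE $x_{k+1}=x_k+A_{i_k}^\dagger(b_{i_k}-A_{i_k}x_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{definition}[Upper paving bound \cite{NT}]\label{def:beta}
A number $\beta$ is an upper paving bound for the partition if
$\sigma_{\max}^2(A_i)\le\beta$ for all $i$, that is, if
$\|A_iv\|^2\le\beta\|v\|^2$ for all $i$ and all $v\in\mathbb R^n$.
\end{definition}

The main theorem of \cite{SQ} reads as follows, with its degenerate case made
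explicit.

\begin{theorem}\label{thm:main}
Suppose that \eqref{eq:system} is consistent, that $\beta$ is an upper paving
bound, and that $x_0\in\Ran(A^T)$. Then the MRBK iterates converge to
$x_\star$, and
\begin{equation}\label{eq:first}
 \|x_1-x_\star\|^2\le\Bigl(1-\frac{\sigma^2}{\beta t}\Bigr)\|x_0-x_\star\|^2 .
\end{equation}
If $\sigma^2\le\beta(t-1)$, then for every $k\ge0$
\begin{equation}\label{eq:rate}
 \|x_{k+1}-x_\star\|^2\le
 \Bigl(1-\frac{\sigma^2}{\beta(t-1)}\Bigr)^{k}
 \Bigl(1-\frac{\sigma^2}{\beta t}\Bigr)\|x_0-x_\star\|^2 .
\end{equation}
Otherwise $x_k=x_\star$ for every $k\ge1$.
\end{theorem}

\begin{proof}
Put $B=A_{i_k}$ and $d_k=x_k-x_{k+1}$. The update says that
$d_k=B^\dagger Be_k$, so we have the orthogonal decomposition
\begin{equation}\label{eq:split}
 e_k=d_k+e_{k+1},\qquad d_k\in\Ran(B^T),\quad Be_{k+1}=0 .
\end{equation}
Thus the errors stay in $\Ran(A^T)$, and $Ae_k$ has at most $s_k$ nonzero
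blocks, where $s_0=t$ and $s_k=t-1$ for $k\ge1$. The block of largest norm is
$Be_k=Bd_k$. Hence
\begin{equation}\label{eq:chain}
 \sigma^2\|e_k\|^2\le\|Ae_k\|^2\le s_k\|Bd_k\|^2\le\beta s_k\|d_k\|^2
 =\beta s_k\bigl(\|e_k\|^2-\|e_{k+1}\|^2\bigr).
\end{equation}
For $k=0$ this is \eqref{eq:first}. Let $k\ge1$. If $\sigma^2>\beta(t-1)$, then
\eqref{eq:chain} forces $e_k=0$. If not, it gives
$\|e_{k+1}\|^2\le\rho\|e_k\|^2$ with $\rho=1-\sigma^2/(\beta(t-1))\in[0,1)$,
which yields \eqref{eq:rate} and convergence.
\end{proof}

We compare this argument with the closest earlier ones.

\begin{enumerate}
\item \emph{The pseudoinverse estimate.} The proofs in \cite[Lemma~2.2]{NT},
\cite[Theorem~1]{ZL} and \cite[(2.3)]{SQ} pass through
\[
 \|B^\dagger Be\|\ge\sigma_{\min}(B^\dagger)\|Be\|,\qquad
 \sigma_{\min}(B^\dagger)=1/\sigma_{\max}(B),
\]
where $\sigma_{\min}$ is the smallest nonzero singular value. This requires the
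singular values of $B^\dagger$ and a second use of \eqref{eq:sigma}, now for
$B^\dagger$. If the rows of $B$ are dependent, it also requires the range
condition $Be\in\Ran((B^\dagger)^T)$. All of this is absent from
\eqref{eq:chain}, where $\beta$ enters directly through its definition.

\item \emph{The vanishing residual.} In \cite{SQ}, the relation $Be_{k+1}=0$ is
obtained afterwards by a seven-line calculation with pseudoinverses, and it
serves only to replace $t$ by $t-1$. Here it is part of \eqref{eq:split}, and
it supplies both the count $t-1$ and the identity $Be_k=Bd_k$.

\item \emph{General frameworks.} The analyses in \cite{GO} and \cite{GMMN}
cover wider classes of methods. They express the rate through spectral constants
of a space splitting or of a family of projectors, which must still be related
to $\sigma$ and $\beta$. Also, the greedy rule of \cite{GMMN} maximizes the
distance moved, so it may select a different block.
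\end{enumerate}

The proof in \cite{SQ} is already elementary, and ours shares with it
Pythagoras' theorem, inequality \eqref{eq:sigma}, and the comparison of a sum
with its largest term. What is left in \eqref{eq:chain} is one inequality for
each of the parameters $\sigma$, $t$ and $\beta$. Example~\ref{ex:sharp} shows
that all three can be equalities at every step.

\begin{remark}\label{rem:full}
The case distinction in Theorem~\ref{thm:main} loses nothing. In \cite{SQ},
\eqref{eq:rate} is stated without the condition $\sigma^2\le\beta(t-1)$. When
that condition fails, we have shown that the left side of \eqref{eq:rate} is
zero. So \eqref{eq:rate} holds whenever its right side is defined and
nonnegative. The right side is undefined for $t=1$, and it can be negative. For
$A=(2,1)^T$ with $t=2$, $\beta=4$ and $\sigma^2=5$, it equals
$-\frac{3}{32}\|e_0\|^2$ at $k=1$.
\end{remark}

\section{Maximum residual average block Kaczmarz method}\label{sec:3}

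We now apply the same idea to the variant without pseudoinverses. In
Method~\ref{alg:2} we have cancelled the Frobenius norms that appear in
\cite{SQ}. If $r\ne0$, then $B^Tr\ne0$ because $e_k^TB^Tr=-\|r\|^2$. If $r=0$,
then $x_k$ solves the system and we keep it fixed.

\begin{algorithm}[ht]
\caption{The MRABK method of \cite{SQ}}\label{alg:2}
\begin{algorithmic}[1]
\REQUIRE $A$, $b$, the partition, $x_0$, and $\omega\in(0,2)$
\FOR{$k=0,1,2,\dots$}
\STATE Choose $i_k$ as in Method~\ref{alg:1}, and put $B=A_{i_k}$,
$r=b_{i_k}-Bx_k$
\STATE $x_{k+1}=x_k+\omega\,\dfrac{\|r\|^2}{\|B^Tr\|^2}\,B^Tr$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Write $c=\omega(2-\omega)\in(0,1]$. Theorem~3.1 of \cite{SQ} asserts that
\begin{equation}\label{eq:claimed}
 \|e_{k+1}\|^2\le\Bigl(1-\frac{c\,\sigma^2}{\beta(t-1)}\Bigr)^k
 \Bigl(1-\frac{c\,\sigma^2}{\beta t}\Bigr)\|e_0\|^2\qquad(k\ge0).
\end{equation}
The proof there reuses the vanishing of the last block residual, which
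Method~\ref{alg:2} does not guarantee. In fact, Section~\ref{sec:4} gives a
counterexample to \eqref{eq:claimed} for every $\omega\in(0,2)$. The following
statement does hold.

\begin{theorem}\label{thm:avg}
Under the hypotheses of Theorem~\ref{thm:main}, the MRABK iterates converge to
$x_\star$ for every $\omega\in(0,2)$, and
\begin{equation}\label{eq:avg}
 \|e_{k+1}\|^2\le\Bigl(1-\frac{c\,\sigma^2}{\beta t}\Bigr)^{k+1}\|e_0\|^2
 \qquad(k\ge0).
\end{equation}
If $\omega=1$ and $\sigma^2\le\beta(t-2)$, then \eqref{eq:claimed} holds as
well.
\end{theorem}

\begin{proof}
Let $d_k$ be the orthogonal projection of $e_k$ onto the span of $B^TBe_k$, and
put $u_k=e_k-d_k$. The update is $e_{k+1}=e_k-\omega d_k=u_k+(1-\omega)d_k$.
Hence the errors stay in $\Ran(A^T)$, and
$\|e_k\|^2-\|e_{k+1}\|^2=c\|d_k\|^2$. Since $u_k\perp B^TBe_k$, we have
$Bu_k\perp Be_k$, and therefore
\begin{equation}\label{eq:two}
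 \|Be_k\|^2+\|Bu_k\|^2=\|Bd_k\|^2\le\beta\|d_k\|^2
 =\frac{\beta}{c}\bigl(\|e_k\|^2-\|e_{k+1}\|^2\bigr).
\end{equation}
Together with $\sigma^2\|e_k\|^2\le\|Ae_k\|^2\le t\|Be_k\|^2$, this gives
$\|e_{k+1}\|^2\le(1-c\sigma^2/(\beta t))\|e_k\|^2$. The factor lies in $[0,1)$
because $0<\sigma^2\le\sigma_{\max}^2(A)\le\beta t$. This proves
\eqref{eq:avg} and convergence.

Now let $\omega=1$ and $\sigma^2\le\beta(t-2)$. Then $u_k=e_{k+1}$, $t\ge3$,
and $\rho=1-\sigma^2/(\beta(t-1))\ge1/(t-1)$. Measure the residual left in the
selected block by $\delta_{k+1}=\|A_{i_k}e_{k+1}\|^2/\beta$. Then
\eqref{eq:two} becomes
\begin{equation}\label{eq:potential}
 \|e_{k+1}\|^2+\delta_{k+1}\le\|e_k\|^2-\|A_{i_k}e_k\|^2/\beta .
\end{equation}
For $k=0$ the right side is at most $(1-\sigma^2/(\beta t))\|e_0\|^2$. For
$k\ge1$, separating block $i_{k-1}$ from the others gives
$\sigma^2\|e_k\|^2\le\|Ae_k\|^2\le\beta\delta_k+(t-1)\|A_{i_k}e_k\|^2$.
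Inserting this in \eqref{eq:potential}, we find
\[
 \|e_{k+1}\|^2+\delta_{k+1}\le\rho\|e_k\|^2+\frac{\delta_k}{t-1}
 \le\rho\bigl(\|e_k\|^2+\delta_k\bigr).
\]
Iterating and discarding $\delta_{k+1}\ge0$ proves \eqref{eq:claimed}.
\end{proof}

\begin{remark}
The experiments in \cite{SQ} use $\omega=1$. The condition
$\sigma^2\le\beta(t-2)$ holds as soon as the rows of some two blocks together
fail to span $\Ran(A^T)$. Indeed, both blocks then annihilate a unit vector
$v\in\Ran(A^T)$, and $\sigma^2\le\|Av\|^2\le\beta(t-2)$. In particular, it
holds whenever $A$ has full row rank and $t\ge3$.
\end{remark}

\section{Exact examples}\label{sec:4}

In all three examples $b=0$, so that $x_\star=0$ and $e_k=x_k$.

\begin{example}[Equality in Theorem~\ref{thm:main}]\label{ex:sharp}
View $x\in\mathbb R^6$ as three points $p_1,p_2,p_3$ of the plane, and let
\[
 A_1x=p_2-p_3,\qquad A_2x=p_3-p_1,\qquad A_3x=p_1-p_2 .
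\]
On $\Ran(A^T)=\{p_1+p_2+p_3=0\}$ we have $\|Ax\|^2=3\|x\|^2$. On $\Ran(A_i^T)$
we have $\|A_id\|^2=2\|d\|^2$, because $A_iA_i^T=2I$. So with $t=3$,
$\sigma^2=3$ and $\beta=2$, the first and third inequalities in
\eqref{eq:chain} are equalities.

Start from an equilateral triangle centered at the origin. At $k=0$ the three
block residuals have equal norms. Each MRBK step replaces two points by their
midpoint, after which one residual is zero and the other two have equal norms.
Thus the second inequality is always an equality too, and
$\|e_{k+1}\|^2=\frac12\,4^{-k}\|e_0\|^2$. This is exactly the right side of
\eqref{eq:rate}.
\end{example}

\begin{example}[Failure of \eqref{eq:claimed} for $\omega\ne1$]\label{ex:relaxed}
Let $A=I_t$ with $t\ge3$ and one row per block, so that we may take
$\beta=\sigma^2=1$. Let $x_0=(1,\dots,1)^T$. The first two MRABK steps multiply
two different coordinates by $1-\omega$, and so $\|e_2\|^2=t-2c$. Since
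$0<c<1$, the right side of \eqref{eq:claimed} at $k=1$ is smaller:
\[
 \Bigl(1-\frac{c}{t-1}\Bigr)(t-c)=t-2c-\frac{c(1-c)}{t-1}<t-2c .
\]
\end{example}

\begin{example}[Failure of \eqref{eq:claimed} for $\omega=1$]\label{ex:unrelaxed}
Let $t=2$ and $A_1=A_2=\operatorname{diag}(3,2)$, with $\sigma^2=8$ and
$\beta=9$. An MRABK step sends $(\pm2,3)^T$ to
\[
 (\pm2,3)^T-\tfrac{72}{468}(\pm18,12)^T=\tfrac5{13}(\mp2,3)^T ,
\]
and it commutes with scaling. For $x_0=(2,3)^T$ we therefore have
$\|e_{k+1}\|^2=(25/169)^{k+1}\|e_0\|^2$. The right side of \eqref{eq:claimed}
is $\frac59\,9^{-k}\|e_0\|^2$. Since $25/169>1/9$, the bound fails for all
large $k$.
\end{example}

Examples~\ref{ex:relaxed} and~\ref{ex:unrelaxed} also show that neither
hypothesis in the last sentence of Theorem~\ref{thm:avg} can simply be omitted.

\section{Conclusions}\label{sec:5}

The convergence theorem of Sun and Qin for MRBK follows from the decomposition
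\eqref{eq:split} and the single chain \eqref{eq:chain}. The only property of
the block pseudoinverse that is needed is that $B^\dagger B$ projects
orthogonally onto the row space of $B$. The resulting bound can be attained at
every iteration. Applying the selected block to the step also gives linear
convergence of MRABK, with $t$ in place of $t-1$. The constant $t-1$ is not
valid for that method in general, but it is recovered when $\omega=1$ and
$\sigma^2\le\beta(t-2)$.

\end{document}
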